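# A critical budget for D-optimal partitioning: when optimized treatment assignment preserves causal identification

Claude

*Autonomous unpublished manuscript*

## Abstract

D-optimal partitioning assigns treatments deterministically, so as to estimate a linear model of heterogeneous effects as precisely as possible. We determine what can be learned from its exact solution when the linear model is dropped and only a fraction $p<1/2$ of the sample can be treated. Individuals are i.i.d., the dimension is fixed, and the covariates consist of an intercept and a vector with bounded density and finite fourth moments. There is an explicit critical budget $p_c$. Below it, the solution approaches a quadratic cutoff rule, and no estimator of the average treatment effect is consistent for all bounded outcomes. Above it, the solution imitates a balanced randomized trial with a nonconstant, maximum-entropy propensity score. After any diverging number of prespecified individuals is deleted, the total variation distance between the two experiments vanishes. We derive the minimax rate for the average effect when outcomes are bounded and the covariate distribution is known. For Gaussian covariates, its exponent rises continuously from $0$ to $1/2$ between $p_c$ and a second threshold. The proof also gives the size and uniqueness of the optimum in the hard phase of constrained integer partitioning, which Borgs, Chayes, Mertens and Pittel left open.

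## 1 Introduction

An experimenter who chooses treatments by optimization gives up the coin flips on which causal claims usually rest. Wang, Xie & Ryzhov (2026) show how much precision can be gained in exchange. They formulate the *D-optimal partitioning* problem for a linear model of heterogeneous treatment effects, prove that it is hard to approximate, and solve it by column generation. Their largest numerical gains over randomization arise when the number of treatments is limited. In applications, however, linearity is only an approximation. This raises a question: if the linear model is wrong, what can still be learned from the optimized experiment?

The answer depends on the budget. The D-optimality criterion rewards partitions whose groups have the same mean and the same *total* scatter matrix. A treatment group that is smaller than the control group must therefore be more dispersed. When the budget is too small for this to be possible, the optimizer takes only extreme individuals, and part of the population is never treated.

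Larger budgets are more subtle. Many treatment probability functions then attain the ideal moments. Some give everyone a chance of either treatment, while others take only the values 0 and 1. The limiting continuous relaxation cannot distinguish between them, and the integer optimum is decided by exponentially small differences in the objective. We prove that these differences select the function of maximum entropy, and that the optimizer then behaves as though it had been drawn at random with those probabilities.

The main obstacle is that the number of nearly balanced partitions fluctuates with the sample by factors that are exponential in $\sqrt n$. Ordinary moment calculations therefore give the wrong answer. We measure imbalance on a sample-dependent scale, and use the covariates of a few held-out individuals as a source of randomness that acts on all the others.

This paper makes the following contributions, for i.i.d. continuous covariates of fixed dimension (Assumption 3.1) and budgets $p<1/2$. 1) We identify a critical budget $p_c$ below which the exact optimizer destroys causal identification. 2) Above $p_c$, we find its implicit propensity score, its objective value, and an asymptotically equivalent randomized trial. 3) Above $p_c$, we obtain the minimax rate for the average effect with bounded outcomes and known covariate distribution, and a normal limit when the covariates are bounded. 4) We confirm the conjectured size of the optimum, and prove its uniqueness, in the hard phase of constrained integer partitioning.

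## 2 Literature review

The objective studied here is due to Wang et al. (2026). Morrison & Owen (2022) optimize treatment *probabilities* in the same linear model, allow a budget, and observe that the optimal probabilities need not be unique. Cutoff rules are classical for bounded design measures (Wynn, 1982). Recent approximation algorithms for determinant maximization (Bansal et al., 2026) concern the worst-case objective value. None of these works describes the sampling behavior of the integer optimum.

Bertsimas et al. (2015), Kasy (2016) and Kallus (2018) study the benefits of optimized assignments, and Banerjee et al. (2020) study their cost in robustness. Model-free inference is available for rerandomization (Morgan & Rubin, 2012; Li et al., 2018), including designs whose imbalance shrinks with the sample size (Wang & Li, 2022, 2023). Those results require many assignments to remain possible, and they start from equal treatment probabilities. In our problem one assignment is chosen, and unequal probabilities emerge from the optimization. Our comparison design is a form of rejective sampling (Hájek, 1964). Slow rates under weak overlap are familiar from Khan & Tamer (2010), and our minimax argument is of the type developed by Donoho & Liu (1991).

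Mathematically, the closest work is on random number partitioning. Borgs et al. (2001, 2009) prove Poisson limits for the unconstrained problem, and we borrow their idea of classifying tuples of partitions by rank. Turner et al. (2020) treat vectors, and Abbe et al. (2022) compare random and planted solutions of a related model.

For scalars with prescribed, unequal group sizes, Ferreira & Fontanari (1998) predicted a transition to a sorted solution. Borgs et al. (2004) proved this transition and identified, through a logistic saddle point, the entropy that should govern the optimum on its other side. They obtained only one of the two matching bounds. Our critical budget and entropy are multivariate counterparts of theirs, and we supply the other bound.

## 3 Model and critical budget

Section 3.1 states the problem. Section 3.2 defines the critical budget and the propensity score, and Section 3.3 treats budgets below the threshold. All proofs are in the Appendix.

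### 3.1 Formulation

Individual $i$ has covariates $x_i=(1,\xi_i)$, with $\xi_i\in\mathbb R^q$, and potential outcomes $y_i(0),y_i(1)$. We impose no model on the outcomes.

**Assumption 3.1.** *The triples $(\xi_i,y_i(0),y_i(1))$, $i\le n$, are i.i.d. The dimension $q\ge1$ is fixed, $\xi$ has a bounded density, and $\mathbb E|\xi|^4<\infty$. The budget is $k=pn+O(1)$ for a fixed $0<p<1/2$.*

For $z\in\{0,1\}^n$, write $|z|=\sum_i z_i$. The D-optimal partition $z^*$ solves

$$\max_{|z|\le k}\; f(z)=\log\det\sum_i z_ix_ix_i^\top+\log\det\sum_i(1-z_i)x_ix_i^\top, \tag{1}$$

with ties broken without reference to outcomes. The experimenter observes $(\xi_i,z_i^*,y_i(z_i^*))$ and wishes to estimate $\tau=\mathbb E[y(1)-y(0)]$. An invertible affine change of $\xi$ adds a constant to $f$, so we take $\mathbb E\xi=0$ and $\mathbb E\xi\xi^\top=I$.

Let $\bar\xi$ be the sample mean and $T=\sum_i(\xi_i-\bar\xi)(\xi_i-\bar\xi)^\top$. Let $C_1,C_0$ be the scatter matrices of the two groups about their own means. If $|z|=j$, then $C_1+C_0\preceq T$ and concavity give

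$$f(z)=\log\big(j(n-j)\big)+\log\det C_1+\log\det C_0\le \bar f_j:=\log\big(j(n-j)\big)+2\log\det(T/2). \tag{2}$$

Equality requires equal means and $C_1=C_0=T/2$.

### 3.2 The critical budget and the implicit propensity score

The population version of the equality conditions asks for a function $e:\mathbb R^q\to[0,1]$ with

$$\mathbb E[e(\xi)\xi]=0,\qquad \mathbb E[e(\xi)\xi\xi^\top]=I/2. \tag{3}$$

The *critical budget* is

$$p_c=\min\{\mathbb E\,e(\xi): e \text{ satisfies (3)}\}.$$

Let $\varphi(\xi)=(\xi,\xi\xi^\top)\in\mathbb R^D$, where $D=q(q+3)/2$, and let $\psi=(1,\varphi)$.

**Proposition 3.1.** *Under Assumption 3.1, $0<p_c<1/2$. If $p>p_c$, there is a unique $\lambda\in\mathbb R^{D+1}$ such that*

$$e(\xi)=\frac{\exp(\lambda\cdot\psi(\xi))}{1+\exp(\lambda\cdot\psi(\xi))} \tag{4}$$

*satisfies (3) and $\mathbb Ee=p$. This function is nonconstant. Among all solutions of these equations, it maximizes the entropy $H=-\mathbb E[e\log e+(1-e)\log(1-e)]$, and $H>0$.*

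From now on $e$ denotes (4), and we write $w=e(1-e)$, $e_i=e(\xi_i)$ and $\psi_i=\psi(\xi_i)$.

### 3.3 Impossibility of consistent estimation below the critical budget

**Theorem 3.1.** *Suppose that Assumption 3.1 holds and $p<p_c$.*

*i) There is a nonconstant polynomial $P$ of degree at most two such that the fraction of individuals with $z_i^*\ne1\{P(\xi_i)>0\}$ tends to zero almost surely.*

*ii) There is a set of covariate values of positive probability in which, with probability tending to one, nobody is treated. Consequently, no estimator of $\tau$ is consistent for all outcome distributions on $[-1,1]^2$, even if the distribution of $\xi$ is known.*

The proof uses only that the assignment is within $o(1)$ of optimal and cannot be improved by exchanging two individuals. The difficulty therefore also affects good heuristic solutions.

## 4 The optimal partition above the critical budget

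Section 4.1 states the main result. Section 4.2 gives the general partitioning theorem behind it, and Section 4.3 applies that theorem to integers.

### 4.1 Equivalence to a randomized trial

For $|z|=k$, define the imbalance

$$W(z)=(W_1,W_2)=\Big(\sum_iz_i(\xi_i-\bar\xi),\ \sum_iz_i\xi_i\xi_i^\top-\tfrac12T-k\bar\xi\bar\xi^\top\Big), \tag{5}$$

with the norm $\|W\|^2=2|W_1|^2/(p(1-p))+4\|W_2\|_F^2$. It vanishes exactly when (2) is an equality.

The *balanced logistic trial* $z'$ draws independent assignments $z_i\sim\text{Bernoulli}(e_i)$, and repeats until $|z|=k$ and $\|W(z)\|\le n^{-1/2}$. If no such assignment exists, an event of vanishing probability, $z'$ is defined arbitrarily.

**Theorem 4.1.** *Suppose that Assumption 3.1 holds and $p>p_c$.*

*i) Let $I_n\subset\{1,\dots,n\}$ be deterministic with $n-|I_n|\to\infty$, however slowly. The total variation distance between the laws of*

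$$\big(\xi_i,y_i(0),y_i(1),z_i^*\big)_{i\in I_n}\qquad\text{and}\qquad\big(\xi_i,y_i(0),y_i(1),z_i'\big)_{i\in I_n}$$

*tends to zero.*

*ii) With probability tending to one, $z^*$ is unique and $|z^*|=k$. Moreover,*

$$\log\big(\bar f_k-f(z^*)\big)=-2nH/D+O_P(\sqrt n).$$

Thus an observer with unlimited computing power, who sees both potential outcomes of nearly everyone, cannot tell that the assignment was deterministic. Some deletion is needed, since an observer who sees all covariates can solve (1).

### 4.2 A limit theorem for constrained partitions

We work in a slightly more general setting.

- The $\xi_i$ are i.i.d. with bounded density, and $k=pn+O(1)$ with $0<p<1/2$.
- The feature map $\varphi:\mathbb R^q\to\mathbb R^D$ is either $(\xi,\xi\xi^\top)$ or $\xi$ itself, with $\mathbb E|\varphi|^2<\infty$. As before, $\psi=(1,\varphi)$.
- A polynomial map $t:\mathbb R\times\mathbb R^D\to\mathbb R^D$ specifies a target. With $s=\sum_i\varphi(\xi_i)$, put
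$$W(z)=\sum_iz_i\varphi(\xi_i)-n\,t(k/n,s/n).$$
- The point $v=(p,t(p,\mathbb E\varphi))$ is interior to $\mathcal Z=\{\mathbb E[h(\xi)\psi(\xi)]:0\le h\le1\}$.

The imbalance (5) corresponds to $t(p,(a,M))=(pa,\ M/2+(p-\frac12)aa^\top)$.

As in Proposition 3.1, there is a unique function $e$ of the form (4) with $\mathbb E[e\psi]=v$. Let $H$ be its entropy and $w=e(1-e)$. Let $\mathcal N$ be the centered normal density with covariance $\Gamma=\mathbb E[w\psi\psi^\top]$. Define

$$v_n=\big(k,\ n\,t(k/n,s/n)\big),\qquad \Delta_n=n^{-1/2}\Big(v_n-\sum_ie_i\psi_i\Big),$$

$$R_n=n^{-(D+1)/2}\,\mathcal N(\Delta_n)\exp(-\lambda\cdot v_n)\prod_i\big(1+\exp(\lambda\cdot\psi_i)\big). \tag{6}$$

By the central limit theorem, $\Delta_n=O_P(1)$ and $\log R_n=nH+O_P(\sqrt n)$.

Fix a Euclidean norm on $\mathbb R^D$ whose unit ball has volume $V$, and define $z'$ as in Section 4.1. Let $z^\circ$ and $z^{\circ\circ}$ be the assignments with the smallest and second smallest $\|W\|$ among those with $|z|=k$.

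**Theorem 4.2.** *In this setting, the following statements hold.*

*i) For $I_n$ as in Theorem 4.1, the total variation distance between the laws of $(\xi_i,z_i^\circ)_{i\in I_n}$ and $(\xi_i,z'_i)_{i\in I_n}$ tends to zero.*

*ii) $VR_n\|W(z^\circ)\|^D$ converges in distribution to a standard exponential variable.*

*iii) $\lim_{\varepsilon\downarrow0}\limsup_n\mathbb P\big(\|W(z^{\circ\circ})\|\le(1+\varepsilon)\|W(z^\circ)\|\big)=0$.*

### 4.3 Connection to constrained integer partitioning

Draw $n$ integers independently and uniformly from $\{1,\dots,M\}$, where $M=\lfloor2^{\kappa n}\rfloor$. Split them into groups of sizes $k=pn+O(1)$ and $n-k$, and let $d_{\rm opt}$ be the smallest absolute difference between the two sums. For $1-1/\sqrt2<p<1/2$, set

$$\kappa_c=\frac1{\log2}\min_{\eta,\zeta}\Big\{(1-2p)\eta+\int_0^1\log\big(2\cosh(\zeta x+\eta)\big)\,dx\Big\}.$$

For $\kappa>\kappa_c$, Borgs et al. (2004, Theorem C) prove that $d_{\rm opt}\ge2^{n(\kappa-\kappa_c)-O_P(\sqrt n)}$. They conjecture in their Remark 2.2 that this is sharp, and they leave open whether the optimum is unique.

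**Corollary 4.1.** *If $1-1/\sqrt2<p<1/2$ and $\kappa>\kappa_c$, then $d_{\rm opt}=2^{n(\kappa-\kappa_c)+O_P(\sqrt n)}$, and the optimal partition is unique with probability tending to one.*

## 5 Estimation without the linear model

Section 5.1 gives the minimax rate, Section 5.2 a normal limit, and Section 5.3 the Gaussian case. Throughout Sections 5.1 and 5.2, Assumption 3.1 holds and $p>p_c$.

Although $z^*$ balances the covariate means almost perfectly, it cannot be analyzed as an ordinary trial. For example, take $y(0)=y(1)=e(\xi)$, so that the treatment has no effect. By (18) below, the difference in means converges to $\operatorname{Var}(e)/(p(1-p))>0$. The implicit propensity score must be taken into account.

### 5.1 Minimax rate

For large $n$, define $c_n>0$ and $\rho_n$ by

$$n\,\mathbb E\min\{w,\ c_n^2/w\}=1,\qquad \rho_n=\mathbb E\min\{1,\ c_n/w\}.$$

Let $\mathcal P$ consist of all distributions with the given, known covariate marginal and with outcomes in $[-1,1]$.

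**Theorem 5.1.** *Suppose that Assumption 3.1 holds, $p>p_c$, and treatments are assigned by $z^*$.*

*i) Uniformly over $\mathcal P$, the estimator*

$$\hat\tau=\frac1n\sum_i1\{w(\xi_i)>c_n\}\Big(\frac{z_i^*}{e_i}-\frac{1-z_i^*}{1-e_i}\Big)y_i(z_i^*)$$

*satisfies $\hat\tau-\tau=O_P(\rho_n)$.*

*ii) Every estimator $\tilde\tau$ satisfies $\liminf_n\sup_{\mathcal P}\mathbb P(|\tilde\tau-\tau|\ge\rho_n/8)>0$.*

*iii) We have $\rho_n\to0$ and $n\rho_n^2\to\mathbb E[1/w]\in(0,\infty]$.*

Together with Theorem 3.1, this shows that $p_c$ is the sharp threshold for consistent estimation.

### 5.2 Asymptotic normality

The covariate distribution need not be known when the covariates are bounded. Let $\hat e$ be the logistic regression of $z^*$ on $\psi(\xi)$, and let

$$\hat\tau_{\rm fit}=\frac1n\sum_i\Big(\frac{z_i^*}{\hat e(\xi_i)}-\frac{1-z_i^*}{1-\hat e(\xi_i)}\Big)y_i(z_i^*).$$

Put $g=y(1)/e+y(0)/(1-e)$ and $\tilde g=g-\psi^\top\Gamma^{-1}\mathbb E[wg\psi]$.

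**Theorem 5.2.** *Suppose that Assumption 3.1 holds, $p>p_c$, $\xi$ is bounded, and the outcomes have finite variances. Then*

$$\sqrt n(\hat\tau_{\rm fit}-\tau)\Rightarrow N\big(0,\ \operatorname{Var}(y(1)-y(0))+\mathbb E[w\tilde g^2]\big).$$

This is the limit that the same estimator would have if treatments had been drawn independently with probabilities $e_i$.

### 5.3 Gaussian covariates

**Proposition 5.1.** *Let $\xi\sim N(0,I_q)$. Then $p_c=\mathbb P\big(\chi_q^2>\operatorname{median}(\chi^2_{q+2})\big)$. For $p_c<p<1/2$, the logit of $e$ has the form $b|\xi|^2-\alpha$, where $b=b(p)$ decreases continuously and strictly from $\infty$ to $0$. Define $p_r$ by $b(p_r)=1/2$. Then*

$$\rho_n=n^{-1/(1+2b(p))+o(1)}\quad\text{if }p_c<p\le p_r,\qquad\qquad \rho_n\asymp n^{-1/2}\quad\text{if }p_r<p<1/2.$$

There are thus three regimes. With two Gaussian covariates, $p_c\approx0.187$ and $p_r\approx0.310$. Treating 15% of the sample makes the average effect impossible to learn. Treating 25% permits only a slow rate, and treating 35% restores the usual one.

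For $q=14$, the critical budget is about $0.355$. The constrained experiments of Wang et al. (2026) use at least twelve covariates and $k/n\le0.2$. Their data do not satisfy our assumptions, so this comparison is only suggestive.

## 6 Conclusion

With i.i.d. continuous covariates and a binding budget, exact D-optimal partitioning produces either a cutoff design or an imitation of a randomized trial with unequal probabilities. A moment condition on the covariates decides which. In the second case, the probabilities determine how accurately the average effect can be estimated without a model.

We have not treated the boundary $p=p_c$, discrete covariates, or growing dimension. Above $p_c$, the results concern the exact optimum. A heuristic may select a different solution of (3), and its implicit propensity score would need a separate analysis.

## 7 Appendix: proofs

Positive constants $c,C$ may change from line to line. For a vector in $\mathbb R\times\mathbb R^D$, the subscripts $0$ and $1$ denote its two components.

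### 7.1 Proof of Proposition 3.1

The set $\mathcal Z$ is convex and, by weak-* compactness, compact. Its support function is $\lambda\mapsto\mathbb E(\lambda\cdot\psi)_+$. Since $\xi$ has a density, the coordinates of $\psi$ are linearly independent. Hence $\mathbb E\psi/2=(1/2,0,I/2)$ is an interior point. The minimum defining $p_c$ is therefore attained and is below $1/2$. It is positive because $e=0$ violates (3). By convexity, $v=(p,0,I/2)$ is interior for $p_c<p<1/2$.

For any interior point $v$, the function

$$\lambda\mapsto\mathbb E\log\big(1+\exp(\lambda\cdot\psi)\big)-\lambda\cdot v \tag{7}$$

is strictly convex and at least $c|\lambda|$. Its minimizer is the unique solution of $\mathbb E[e\psi]=v$, and its minimum is the entropy $H>0$ of $e$. The binary entropy of any $h\in[0,1]$ is at most $\log(1+\exp x)-hx$ for every real $x$. Taking $x=\lambda\cdot\psi$ and expectations proves maximality. Finally, a constant $e$ would have to equal both $p$ and $1/2$. ∎

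### 7.2 Proof of Theorem 3.1

Let $\mathcal K=\{\mathbb E[h\,xx^\top]:0\le h\le1,\ \mathbb Eh\le p\}$. The strictly concave function $\log\det A+\log\det(I-A)$ has a unique maximizer $A_*$ on this compact convex set, and $0\prec A_*\prec I$.

We claim that $A_n=n^{-1}\sum_iz_i^*x_ix_i^\top\to A_*$ almost surely. For every symmetric $S$,

$$\langle S,A_n\rangle\le n^{-1}\sum_i(x_i^\top Sx_i)_+\to\mathbb E(x^\top Sx)_+.$$

Apply this to a countable dense set of $S$. Since also $(A_n)_{11}\le k/n$, all limit points of $A_n$ lie in $\mathcal K$. Conversely, suppose that $h$ represents $A_*$. Independent assignments with probabilities $(1-\eta)h(\xi_i)$ are eventually feasible, and their moment matrix tends to $(1-\eta)A_*$. Optimality of $z^*$ and $\eta\downarrow0$ prove the claim.

Put $S=A_*^{-1}-(I-A_*)^{-1}$ and $P_0(\xi)=x^\top Sx$. If $P_0$ were constant, only the $(1,1)$ entry of $S$ could be nonzero. The map $a\mapsto1/a-1/(1-a)$ is a bijection from $(0,1)$ to $\mathbb R$ that sends $1/2$ to $0$. We would then have $A_*=\operatorname{diag}(p',I/2)$ with $p'\le p$, contradicting $p<p_c$. So $P_0$ is nonconstant, and $P_0(\xi)$ has no atoms.

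Exchanging a treated individual $i$ with an untreated individual $j$ changes $f$ by

$$\big(P_0(\xi_j)-P_0(\xi_i)+o(1)\big)/n,$$

uniformly for $|\xi_i|,|\xi_j|\le B$. At the optimum, this change is nonpositive.

Let $p'=(A_*)_{11}\in(0,1)$ be the limiting treated fraction, and let $a$ be the smallest number with $\mathbb P(P_0>a)=p'$. Given $\eta>0$, take any $B$ so large that $\mathbb P(|\xi|\le B,\ P_0>a-\eta)>p'$. Suppose that someone in

$$E=\{|\xi|\le B,\ P_0\le a-2\eta\}$$

is treated. For large $n$, the exchange inequality then forces everyone in $\{|\xi|\le B,\ P_0>a-\eta\}$ to be treated. This exceeds the fraction $p'$. Hence, eventually, nobody in $E$ is treated.

Letting $\eta\downarrow0$ and $B\uparrow\infty$ shows that a vanishing fraction of individuals is treated in $\{P_0\le a\}$. Since $\mathbb P(P_0>a)=p'$, part (i) follows with $P=P_0-a$.

For (ii), choose $E$ with positive probability. The two models $y(0)=0$, $y(1)=\pm1\{\xi\in E\}$ have different values of $\tau$. With probability tending to one, they produce identical observations. ∎

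### 7.3 Proof of Theorem 4.1

We deduce the result from Theorem 4.2. For $|z|=k$, put $E=W_2-W_1\bar\xi^\top-\bar\xi W_1^\top$. Direct calculation gives

$$C_1=\frac T2+E-\frac{W_1W_1^\top}{k},\qquad C_0=\frac T2-E-\frac{W_1W_1^\top}{n-k}.$$

Since $T/n\to I$ and $\bar\xi\to0$, a second-order expansion of (2) yields

$$n^2\big(\bar f_k-f(z)\big)=(1+o(1))\|W(z)\|^2,\qquad\text{uniformly for }\|W(z)\|\le1. \tag{8}$$

Both matrices in (1) are affine in $W$. The left side of (8) therefore extends to a convex function of $W$ that vanishes at zero. It is at least $1-o(1)$ when $\|W\|\ge1$.

By Theorem 4.2(ii), $\log\|W(z^\circ)\|=-nH/D+O_P(\sqrt n)$. By Theorem 4.2(iii) and (8), with probability tending to one, $z^\circ$ is the unique maximizer of $f$ among assignments with $|z|=k$. Its gap is exponentially small, whereas $\bar f_k-\bar f_j\ge c/n$ for $j<k$. Hence $\mathbb P(z^*=z^\circ)\to1$, and (ii) follows from (8).

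Under either design, the outcomes are conditionally independent of the assignment given the covariates, with the same conditional law. Adding them does not increase total variation distance, so (i) follows from Theorem 4.2(i). ∎

### 7.4 Proof of Theorem 4.2

We use three lemmas, whose proofs are in Sections 7.9–7.11. Put $m_0=q+2$.

For a deterministic index set $I$, let $Q$ be the conditional law, given the data, of independent variables $u_i\sim\text{Bernoulli}(e_i)$, $i\in I$. Let $U=\sum_{i\in I}u_i\psi_i$.

**Lemma 7.1.** *i) Suppose that $|I|\ge n/3$. Outside an event of probability at most $C\exp(-cn)$, every $y\in\mathbb Z\times\mathbb R^D$ and $\sigma\in[n^{-1/2},1]$ satisfy*

$$Q\big(U_0=y_0,\ \|U_1-y_1\|\le\sigma\big)\le C\sigma^Dn^{-(D+1)/2}.$$

*ii) Let $I=\{1,\dots,n-m\}$ with $m\ge0$ fixed. Let $g$ be a square-integrable function of one individual's data with $\mathbb E[wg\psi]=0$, and put $G=n^{-1/2}\sum_{i\in I}(u_i-e_i)g_i$. Almost surely, along any subsequence and for any choices of $y,\sigma$ as above for which $\Delta=n^{-1/2}(y-\mathbb E_QU)$ is bounded,*

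$$\mathbb E_Q\Big[1\{U_0=y_0\}F\Big(\frac{U_1-y_1}{\sigma}\Big)\exp(\mathrm i\theta G)\Big]=\frac{\sigma^D\mathcal N(\Delta)}{n^{(D+1)/2}}\Big(\exp\big(-\tfrac12\theta^2\mathbb E[wg^2]\big)\int F+o(1)\Big).$$

*Here $\theta$ is real, and $F$ is continuous with compact support or is the indicator of a ball.*

**Lemma 7.2.** *Let $\Omega\subset\mathbb R^\ell$ be open. Let $Y:\Omega\to\mathbb R^j$ have surjective derivative everywhere, and let $Y^n\to Y$ in $C^1$ on compact sets. Suppose that measures $\nu_n$ on $\mathbb R^j$ converge vaguely to $h(c)\,dc$ with $h$ locally bounded, and that $\sigma_n\downarrow0$. Then the image of $\sigma_n^{-j}\,d\omega\,\nu_n(dc)$ under*

$$(\omega,c)\mapsto\big(\omega,\ (Y^n(\omega)-c)/\sigma_n\big)$$

*converges vaguely on $\Omega\times\mathbb R^j$ to $h(Y(\omega))\,d\omega\,dx$.*

**Step 1: holding out $m$ individuals.** Fix $m$. Call the first $n-m$ individuals *visible*, and write $\omega=(\omega_1,\dots,\omega_m)$ for the remaining covariates. Split assignments as $z=(u,a)$, and take $Q$ on the visible individuals. Let $u^\circ,u'$ be the visible parts of $z^\circ,z'$.

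Define $s',v',\Delta',R'$ like $s,v_n,\Delta_n,R_n$, but with sums and products over visible individuals only. Put

$$\bar R=\frac{n^{(D+1)/2}R'}{\mathcal N(\Delta')},\qquad c(u)=v'_1-\sum_{i\le n-m}u_i\varphi(\xi_i),\qquad \gamma_j(c)=\exp(\lambda_0j+\lambda_1\cdot c).$$

The logistic form of $e$ gives the identity

$$1/Q(u)=\bar R\,\gamma_j(c(u))\qquad\text{if }|u|=k-j. \tag{9}$$

We also have $W(u,a)=Y_a^n(\omega)-c(u)$, where $Y_a^n=\sum_ja_j\varphi(\omega_j)-(v_n-v')_1$. Let $J$ be the derivative of $t$ in its second argument at $(p,\mathbb E\varphi)$. As $s'/n\to\mathbb E\varphi$, the maps $Y_a^n$ converge in $C^1$ on compact sets to

$$Y_a(\omega)=\sum_ja_j\varphi(\omega_j)-J\sum_j\varphi(\omega_j).$$

Set $\Lambda(\omega)=\sum_a\gamma_{|a|}(Y_a(\omega))$. Expanding this sum as a product shows that $R_n/(R'\Lambda)\to1$ in probability, and that

$$\pi_\omega(a):=\frac{\gamma_{|a|}(Y_a(\omega))}{\Lambda(\omega)}=\prod_je(\omega_j)^{a_j}\big(1-e(\omega_j)\big)^{1-a_j}. \tag{10}$$

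Fix $K>0$. Call $(u,a)$ a *hit* if $|u|+|a|=k$ and

$$\chi(u,a):=VR'\Lambda(\omega)\|W(u,a)\|^D\le K.$$

**Step 2: generic tuples.** Given $r$ assignments, the *pattern* of an individual is the vector in $\{0,1\}^r$ listing its treatments. Call $(a^1,\dots,a^r)$ *generic* if the zero pattern and each of the $r$ unit patterns occur at least $m_0$ times. Let $\Omega$ be the open set, of full measure, on which every $q+1$ of the points $\omega_j$ are affinely independent.

For a generic tuple, the map $(Y_{a^1},\dots,Y_{a^r})$ has surjective derivative on $\Omega$. Indeed, suppose that $\zeta$ annihilates the derivative of $\sum_j\varphi(\omega_j)$ over one of these pattern classes. The gradient of $\zeta\cdot\varphi$ is affine and vanishes at $q+1$ affinely independent points, so $\zeta=0$. The $r+1$ class sums can thus be varied freely to first order. The same is then true of the $r$ sums $\sum_ja_j^l\varphi(\omega_j)$ together with the total sum, which proves surjectivity.

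Replace the density of $\omega$ by a continuous probability density $\mu$ with compact support in $\Omega$, at total variation distance at most $\eta$. This changes every probability by at most $\eta$.

Fix $r_0\ge2$. Let $\epsilon$ be the largest probability, over $r\le r_0$, that $r$ conditionally independent draws from $\pi_\omega$ fail to be generic. Under the original law of $\omega$, the patterns are i.i.d. and each has positive probability. Hence $\epsilon$ is arbitrarily small when $m$ is large and $\eta$ is small.

**Step 3: an upper bound for all tuples.** Choose $0<\delta<\min\{p,1-2p\}/2$ so small that, for large $n$, at most $\exp(nH/(4D))$ vectors $b\in\{0,\pm1\}^n$ have support size at most $2\delta n$. Let $\mathcal S$ be the event that every such $b\ne0$ satisfies

$$\Big|\sum_ib_i\xi_i\Big|>\exp\big(-nH/(3D)\big). \tag{11}$$

The densities are bounded and $\mu$ has compact support, so a union bound gives $\mathbb P(\mathcal S)\to1$.

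Choose $B$ with $\mathbb P(|\xi|>B)<\delta/8$, and fix $L$. Let $\mathcal G$ be the following event, which depends only on the visible covariates:

- $|\Delta'|\le L$, $\ |s'/n-\mathbb E\varphi|\le n^{-1/4}$, and $\log\bar R\ge nH/2$;
- at most $\delta n/4$ visible individuals have $|\xi_i|>B$;
- (11) holds for all the above $b\ne0$ that are supported on visible individuals.

Then $\limsup_n\mathbb P(\mathcal G^c)$ tends to zero as $L\to\infty$, uniformly in $m$.

Call a tuple $(u^1,\dots,u^r)$ *separated* if its pairwise Hamming distances exceed $\delta n$. On $\mathcal G$, every hit has $\|W\|\le\exp(-nH/(2D)+o(n))$. The first $q$ coordinates of $W(z)-W(\tilde z)$ are $\sum_i(z_i-\tilde z_i)\xi_i$. For large $n$, (11) therefore has two consequences:

(a) On $\mathcal G$, distinct hits with the same $a$ have separated visible parts.

(b) On $\mathcal G\cap\mathcal S$, all distinct hits have separated visible parts.

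**Lemma 7.3.** *There is a constant $C=C(r,K,L)$, independent of $m$, with the following property. For any $a^1,\dots,a^r$, not necessarily distinct, and uniformly for $\omega$ in a compact set,*

$$\mathbb E\Big[1_{\mathcal G}\,\#\big\{\text{separated }(u^1,\dots,u^r):\text{ every }(u^l,a^l)\text{ is a hit}\big\}\ \Big|\ \omega\Big]\le C\prod_l\pi_\omega(a^l)+o(1).$$

By (a) and Lemma 7.3, the number of hits with a given $a$ has bounded factorial moments on $\mathcal G$. For fixed $m$, every moment of the total number of hits on $\mathcal G$ is thus bounded as $n\to\infty$.

**Step 4: exact asymptotics for generic tuples.** Order hits by $\chi$, breaking ties by a fixed rule. For $\mathcal A\subset\{0,1\}^{n-m}$, let $S_r(\mathcal A)$ count the ordered $r$-tuples of distinct hits whose first member is the largest and has visible part in $\mathcal A$. Let $S_r^{\rm gen}(\mathcal A)$ count those whose hidden parts are generic. Write $\mathcal F$ for the visible covariates. We claim that, almost surely, for $r\le r_0$,

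$$\limsup_n\ 1_{\mathcal G}\max_{\mathcal A}\Big|\mathbb E\big[S_r^{\rm gen}(\mathcal A)\mid\mathcal F\big]-\frac{K^r}{r}\,\mathbb P(u'\in\mathcal A\mid\mathcal F)\Big|\le2K^r\epsilon. \tag{12}$$

Fix a realization for which Lemma 7.1(ii) holds, a subsequence on which $\mathcal G$ occurs, and any sets $\mathcal A_n$. By (9) and Lemma 7.1(ii) with $\sigma=1$ and $\theta=0$,

$$\nu_j:=\frac1{R'}\sum_{|u|=k-j}\delta_{c(u)}\ \to\ \gamma_j(c)\,dc\qquad\text{vaguely, for }0\le j\le m.$$

Let $\nu_j^{\mathcal A}$ be the part of this sum with $u\in\mathcal A_n$. Along a further subsequence, $\nu_j^{\mathcal A}\to\vartheta_j\gamma_j\,dc$ for some functions $0\le\vartheta_j\le1$. Define

$$\bar\vartheta=\sum_{a\text{ generic}}\int\pi_\omega(a)\,\vartheta_{|a|}(Y_a(\omega))\,\mu(\omega)\,d\omega,$$

where "generic" refers to $r=1$.

For a generic $r$-tuple, apply Lemma 7.2 to $\nu^{\mathcal A}_{|a^1|}\otimes\nu_{|a^2|}\otimes\dots\otimes\nu_{|a^r|}$ with $\sigma_n=(R')^{-1/D}$. The rescaled imbalance $x=W/\sigma_n$ satisfies $\chi=V\Lambda\|x\|^D$, so Lebesgue measure $dx$ induces $d\chi/\Lambda$. The region $\{\chi_l\le\chi_1\le K\text{ for all }l\}$ has null boundary and $d\chi$-volume $K^r/r$. By (10), the tuple's contribution to $\mathbb E[S_r^{\rm gen}\mid\mathcal F]$ converges to

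$$\frac{K^r}{r}\int\vartheta_{|a^1|}(Y_{a^1}(\omega))\prod_l\pi_\omega(a^l)\,\mu(\omega)\,d\omega. \tag{13}$$

The first member of a generic tuple is generic. The sum of (13) over generic tuples is therefore within $K^r\epsilon$ of $K^r\bar\vartheta/r$.

Now consider $z'$, and put $\sigma=n^{-1/2}$. Given all covariates, its law is proportional to $Q(u)\pi_\omega(a)$ on the acceptance set. By Lemma 7.1(ii), for each $a$,

$$Q\big(|u|=k-|a|,\ \|Y_a^n-c(u)\|\le\sigma\big)=(1+o(1))\,V\sigma^Dn^{-(D+1)/2}\mathcal N(\Delta'),$$

uniformly on the support of $\mu$. Thus the hidden part of $z'$ has asymptotic law $\pi_\omega$. Using (9), the conditional probability that it equals $a$ and that $u'\in\mathcal A_n$ is

$$(1+o(1))\int\mu(\omega)\,\pi_\omega(a)\,\frac1{V\sigma^D}\int1\{\|Y_a^n(\omega)-c\|\le\sigma\}\,\frac{\nu_{|a|}^{\mathcal A}(dc)}{\gamma_{|a|}(c)}\,d\omega.$$

For generic $a$, Lemma 7.2 shows that this converges to the corresponding term of $\bar\vartheta$. The other values of $a$ contribute at most $\epsilon+o(1)$. Since the subsequence and the sets $\mathcal A_n$ were arbitrary, (12) follows.

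**Step 5: inclusion–exclusion.** Let $\mathcal A$ now depend on $\mathcal F$ in any way. The moment bounds of Step 3 allow us to take expectations in (12). With the Cauchy–Schwarz inequality, they also give $\mathbb E[S_r^{\rm gen}1_{\mathcal G\setminus\mathcal S}]\to0$. By (b) and Lemma 7.3, nongeneric tuples contribute at most $C\epsilon+o(1)$ on $\mathcal G\cap\mathcal S$. Hence, for $r\le r_0$,

$$\Big|\mathbb E\big[S_r(\mathcal A)1_{\mathcal G\cap\mathcal S}\big]-\frac{K^r}r\,\mathbb P(u'\in\mathcal A,\ \mathcal G)\Big|\le C\epsilon+o(1), \tag{14}$$

where $C$ does not depend on $m$ or $\mu$.

Apply the Bonferroni inequalities to the number of hits that precede a given hit. They show that the partial sums of $\sum_{r\ge1}(-1)^{r-1}S_r(\mathcal A)/(r-1)!$ alternately bound $1\{\chi(z^\circ)\le K,\ u^\circ\in\mathcal A\}$ from above and below. Also, $\sum_{r\ge1}(-1)^{r-1}K^r/r!=1-\exp(-K)$.

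Choose $L$, then $r_0$, then $m$ large, and then $\eta$ small. Returning to the original law of $\omega$, we obtain from (14) that

$$\lim_{m\to\infty}\limsup_n\ \sup_{\mathcal A}\Big|\mathbb P\big(\chi(z^\circ)\le K,\ u^\circ\in\mathcal A\big)-\big(1-\exp(-K)\big)\mathbb P(u'\in\mathcal A)\Big|=0. \tag{15}$$

Taking $\mathcal A=\{0,1\}^{n-m}$ and using $R_n/(R'\Lambda)\to1$ proves (ii).

Letting $K\to\infty$ in (15) shows that the limiting total variation distance on the visible individuals tends to zero as $m\to\infty$. Deleting more individuals cannot increase this distance, and the choice of labels played no role. This proves (i).

For (iii), repeat the calculation (13) with $r=2$ on the region $\{\chi_1\le\chi_2\le(1+\varepsilon)^D\chi_1,\ \chi_2\le K\}$. Its volume is at most $((1+\varepsilon)^D-1)K^2$. Nongeneric pairs contribute at most $C\epsilon+o(1)$, as in (14). If $\chi(z^\circ)\le K/2$ and $\varepsilon$ is small, the event in (iii) produces a pair in this region. By (15), the exception $\chi(z^\circ)>K/2$ has limiting probability $\exp(-K/2)$. Choosing $K$, $L$, $m$, $\eta$ and $\varepsilon$ in that order completes the proof. ∎

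### 7.5 Proof of Corollary 4.1

Write the integers as $\lceil M\xi_i\rceil$, with $\xi_i$ uniform on $[0,1]$. Apply Theorem 4.2 with $\varphi(\xi)=\xi$ and $t(p,a)=a/2$. The point $(p,1/4)$ is interior to $\mathcal Z$ because $p^2/2<1/4<(1-(1-p)^2)/2$. Substituting $\lambda=(2\eta,2\zeta)$ in (7) gives $H=\kappa_c\log2$.

The difference between the two sums is $2M|W(z)|+O(n)$, uniformly in $z$. Theorem 4.2(ii) gives $M|W(z^\circ)|=2^{n(\kappa-\kappa_c)+O_P(\sqrt n)}$, which dominates the rounding error. By Theorem 4.2(iii), rounding does not change the unique minimizer, with probability tending to one. ∎

### 7.6 Proof of Theorem 5.1

We first transfer probability bounds from independent assignment. Let $I$ be either the first $\lfloor n/2\rfloor$ individuals or the remaining ones. Given all covariates,

$$\mathbb P(z'_I=u)=Q(u)\,\frac{Q(\text{accept}\mid z_I=u)}{Q(\text{accept})}.$$

Lemma 7.1(i), applied to the other half, bounds the numerator of the fraction. Lemma 7.1(ii) bounds the denominator from below when $|\Delta_n|\le L$. The fraction is thus at most $C_L$, outside an event of probability $\mathbb P(|\Delta_n|>L)+o(1)$.

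Combine this with Theorem 4.1(i). For any event $A$ concerning the data and treatments in $I$,

$$\mathbb P_{z^*}(A)\le C_L\,\mathbb P_{\rm ind}(A)+\mathbb P(|\Delta_n|>L)+o(1), \tag{16}$$

where $\mathbb P_{\rm ind}$ denotes independent Bernoulli$(e_i)$ assignment. The bound is uniform over outcome distributions. Splitting a sum over individuals into two halves gives the following rule:

$$\text{an }O_P\text{ or }o_P\text{ bound that holds for both halves under }\mathbb P_{\rm ind}\text{ holds for the whole sum under }z^*. \tag{17}$$

In particular, for every integrable function $h$ of one individual's data,

$$n^{-1}\sum_iz_i^*h_i\to\mathbb E[eh]\quad\text{in probability.} \tag{18}$$

Put $h_n=\min\{1,c_n/w\}$, so that $\mathbb Eh_n=\rho_n$ and $\mathbb E[wh_n^2]=1/n$. Since $wh_n^2\le c_nh_n$, we have $1/(nc_n)\le\rho_n$.

(i) Under $\mathbb P_{\rm ind}$, the mean of a summand of $\hat\tau$ differs from $\tau$ by at most $2\mathbb P(w\le c_n)\le2\rho_n$. Its second moment is at most

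$$\mathbb E\big[1\{w>c_n\}/w\big]\le\rho_n/c_n\le n\rho_n^2.$$

Chebyshev's inequality and (17) prove the claim.

(ii) One of $h_n1\{e>1/2\}$ and $h_n1\{e\le1/2\}$ has mean at least $\rho_n/2$. Call it $h$. Suppose that it is the first; otherwise interchange the arms. Then $(1-e)h^2\le2wh_n^2$.

Take $y(1)=0$, and let $y(0)\in\{\pm1\}$ have conditional mean either $0$ or $h(\xi)/2$. The two values of $\tau$ differ by at least $\rho_n/4$. Given the covariates and $z^*$, the likelihood ratio of the observed outcomes has second moment

$$\prod_{i:z_i^*=0}\big(1+h(\xi_i)^2/4\big)\le\exp\Big(\tfrac14\sum_i(1-z_i^*)h(\xi_i)^2\Big).$$

The sum in the exponent has mean at most 2 under $\mathbb P_{\rm ind}$, so it is $O_P(1)$ by (17). On an event of probability at least $1/2$ that depends only on the covariates and $z^*$, the second moment is therefore bounded by a constant. By the Cauchy–Schwarz inequality, the two error probabilities of any test have a sum bounded away from zero. Applying this to the test that selects the value of $\tau$ closer to $\tilde\tau$ proves the claim.

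(iii) Since $w>0$, we have $c_n\to0$, and dominated convergence gives $\rho_n\to0$. Moreover,

$$\mathbb E\min\{1/c_n,1/w\}=\frac{\rho_n}{c_n}\le n\rho_n^2=\frac{(\mathbb Eh_n)^2}{\mathbb E[wh_n^2]}\le\mathbb E[1/w].$$

The left side converges to the right side. ∎

### 7.7 Proof of Theorem 5.2

Since $\xi$ is bounded, $e$ is bounded away from 0 and 1. By (17), the logistic score $\sum_i(z_i^*-e_i)\psi_i$ is $O_P(\sqrt n)$. The log-likelihood is concave. Its Hessian does not involve $z^*$ and, divided by $n$, converges locally uniformly, with limit $-\Gamma$ at $\lambda$. Hence

$$\hat\lambda-\lambda=\Gamma^{-1}n^{-1}\sum_i(z_i^*-e_i)\psi_i+o_P(n^{-1/2}).$$

By (18), the derivative of the weighted estimator with respect to $\lambda$ tends to $-\mathbb E[wg\psi]$. Its second derivatives are $O_P(1)$ near $\lambda$. Taylor expansion gives

$$\sqrt n(\hat\tau_{\rm fit}-\tau)=n^{-1/2}\sum_i\big(y_i(1)-y_i(0)-\tau\big)+n^{-1/2}\sum_i(z_i^*-e_i)\tilde g_i+o_P(1).$$

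Deleting $\lfloor\log n\rfloor$ terms changes the right side by $o_P(1)$. By Theorem 4.1(i), we may therefore replace $z^*$ by $z'$.

We have $\mathbb E[w\tilde g\psi]=0$. Apply Lemma 7.1(ii) with $m=0$, $y=v_n$, $\sigma=n^{-1/2}$ and $F$ the indicator of the unit ball, and divide by the case $\theta=0$. Given the data, the characteristic function of the second sum converges in probability to that of $N(0,\mathbb E[w\tilde g^2])$. The first sum is a function of the data and is asymptotically normal. The two limits are thus independent. ∎

### 7.8 Proof of Proposition 5.1

Put $X=|\xi|^2$. For a function of $X$, (3) reduces to $\mathbb E[eX]=q/2$. For each $b>0$, a unique intercept $\alpha$, continuous in $b$, makes the function $e_b$ with logit $bX-\alpha$ satisfy this equation.

If $b'>b$, then $e_{b'}-e_b$ changes sign once, from negative to positive, at some $x_0>0$. Hence

$$\mathbb E[e_{b'}-e_b]=\mathbb E\big[(e_{b'}-e_b)(1-X/x_0)\big]<0.$$

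As $b\downarrow0$, we have $e_b\to1/2$. As $b\uparrow\infty$, we have $e_b\to1\{X>x_*\}$, where $x_*$ is the median of the size-biased law of $X$, which is $\chi^2_{q+2}$. The same comparison, with $x_0=x_*$, shows that this indicator has the smallest mean among all solutions of (3). Together with uniqueness in Proposition 3.1, this proves the assertions about $p_c$ and $b(p)$.

For fixed $b$, we have $w\asymp\exp(-bX)$. Thus $\mathbb E[1/w]<\infty$ exactly when $b<1/2$, and Theorem 5.1(iii) covers that case. If $b\ge1/2$, integration against the $\chi^2_q$ density gives, as $c\downarrow0$,

$$\mathbb E\min\{1,c/w\}=c^{1/(2b)+o(1)},\qquad\mathbb E\min\{w,c^2/w\}=c^{1+1/(2b)+o(1)}.$$

Hence $c_n=n^{-2b/(1+2b)+o(1)}$ and $\rho_n=n^{-1/(1+2b)+o(1)}$. ∎

### 7.9 Proof of Lemma 7.1

We first record a smoothing property, which is also used in Section 7.11:

(S) If $\xi_1,\dots,\xi_{m_0}$ are independent with bounded densities supported in a fixed ball, then $\sum_j\varphi(\xi_j)$ has a bounded density. The bound depends only on the ball and the density bounds.

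This is clear when $\varphi(\xi)=\xi$. Otherwise, dominate each density by a multiple of the standard normal density. For $q+2$ standard normal vectors, the mean and scatter matrix are independent. The scatter matrix is Wishart with $q+1$ degrees of freedom, so its density is bounded. Passing to $\sum_j\varphi(\xi_j)$ is a change of variables with constant Jacobian. This proves (S).

The rest follows the Fourier method of Stone (1965). We show that, outside an event of probability $C\exp(-cn)$,

$$\sum_{i\in I}w(\xi_i)\big(1-\cos(\zeta\cdot\psi_i)\big)\ge cn\min\{|\zeta|^2,1\}\qquad\text{for }|\zeta_0|\le\pi,\ |\zeta_1|\le n. \tag{19}$$

Keep only the terms with $\xi_i$ in a fixed ball of positive probability. For $\zeta$ near zero, (19) follows from Hoeffding's inequality, since the truncated version of $\Gamma$ is positive definite.

For $\zeta\ne0$ with $|\zeta_0|\le\pi$, the expected truncated term is positive, because $\zeta\cdot\psi\notin2\pi\mathbb Z$ almost surely. By (S) and the Riemann–Lebesgue lemma, it tends to a positive limit as $|\zeta_1|\to\infty$. It is therefore bounded below away from $\zeta=0$. The truncated terms are uniformly Lipschitz in $\zeta$, so Hoeffding's inequality on a net of polynomial size proves (19).

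A Bernoulli$(e)$ variable has a characteristic function of modulus at most $\exp(-w(1-\cos x))$ at $x$. Also,

$$1-\cos(x+x')\ge\tfrac12(1-\cos x)-\tfrac12x'^2.$$

In the range of (19), it follows that

$$\big|\mathbb E_Q\exp(\mathrm i\zeta\cdot U+\mathrm i\theta G)\big|\le\exp\Big(-cn\min\{|\zeta|^2,1\}+\frac{\theta^2}{n}\sum_ig_i^2\Big). \tag{20}$$

Suppose that $F$ is a Schwartz function whose Fourier transform $\hat F$ has compact support. The expectation in (ii) equals

$$\frac{\sigma^D}{(2\pi)^{D+1}}\int_{[-\pi,\pi]\times\mathbb R^D}\hat F(\sigma\zeta_1)\exp(-\mathrm i\zeta\cdot y)\,\mathbb E_Q\exp(\mathrm i\zeta\cdot U+\mathrm i\theta G)\,d\zeta. \tag{21}$$

The integrand vanishes unless $|\zeta_1|\le C\sqrt n$. Take $\theta=0$ and a nonnegative $F$ that majorizes the indicator of the unit ball. Then (20) and (21) prove (i).

For (ii), the Borel–Cantelli lemma shows that (19) holds eventually, almost surely. Finite second moments give the Lindeberg condition almost surely. Thus, under $Q$, the vector $(n^{-1/2}(U-\mathbb E_QU),\,G)$ has a normal limit with block-diagonal covariance $\operatorname{diag}(\Gamma,\mathbb E[wg^2])$. Rescale $\zeta$ by $n^{-1/2}$ in (21). Dominated convergence, justified by (20), proves (ii) for these $F$.

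A continuous, compactly supported $F$ can be approximated by such functions with pointwise error at most $\varepsilon(1+|x|)^{-D-1}$, by convolving with a Schwartz kernel of compact spectrum. By (i), summed over unit cells, the resulting error is at most $C\varepsilon\sigma^Dn^{-(D+1)/2}$. Indicators of balls follow by continuous upper and lower approximation, with the error controlled by the case $\theta=0$. ∎

### 7.10 Proof of Lemma 7.2

Let $F$ be a continuous test function with compact support. By a partition of unity, we may assume that its support in $\omega$ lies in a small ball on which $Y$, completed by $\ell-j$ linear coordinates, is a diffeomorphism.

If the ball is small enough, the same completion of $Y^n$ is a diffeomorphism for large $n$. The inverses $\omega_n(y,y')$ and their absolute Jacobians $J_n(y,y')$ converge locally uniformly to those for $Y$. Substituting $y=c+\sigma_nx$, the integral of $F$ becomes

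$$\int\Big[\iint F\big(\omega_n(c+\sigma_nx,y'),x\big)\,J_n(c+\sigma_nx,y')\,dx\,dy'\Big]\nu_n(dc).$$

The bracketed functions of $c$ have a common compact support and converge uniformly to a continuous function. Vague convergence of $\nu_n$, followed by the reverse change of variables, proves the claim. ∎

### 7.11 Proof of Lemma 7.3

Call a pattern of $(u^1,\dots,u^r)$ *frequent* if at least $m_0$ visible individuals with $|\xi_i|\le B$ carry it. Call the tuple *spanning* if its frequent patterns affinely span $\mathbb R^r$.

**Case 1: spanning tuples.** Draw $u^1,\dots,u^r$ independently from $Q$. The *type* of individual $i$ is $(u_i^1,\dots,u_i^r,1\{|\xi_i|\le B\})$. Unconditionally, the pairs consisting of a covariate and a type are i.i.d.

Let $\mathcal T$ be an event that is determined by the types and implies spanning. For a hit on $\mathcal G$, we have $c(u^l)=Y_{a^l}(\omega)+o(1)$. By (9) and (10),

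$$1/Q(u^l)\le2\bar R\,\Lambda\,\pi_\omega(a^l).$$

Write $W^l=W(u^l,a^l)$. On $\mathcal G$, the density $\mathcal N(\Delta')$ is bounded below. The expected number of tuples of hits in $\mathcal T$, on $\mathcal G$, is therefore at most

$$\prod_l\big(2\Lambda\pi_\omega(a^l)\big)\cdot\mathbb E\Big[1_{\mathcal G\cap\mathcal T}\,\bar R^{\,r}\prod_l1\Big\{|u^l|=k-|a^l|,\ \|W^l\|^D\le\frac{Cn^{(D+1)/2}}{\bar R\Lambda}\Big\}\Big]. \tag{22}$$

Condition on all types. Choose $r+1$ affinely independent frequent patterns and, for each, $m_0$ individuals in the ball who carry it. Condition also on the covariates of everyone else. The selected covariates remain independent. Their densities are bounded, because each of their types has a fixed positive probability.

By (S), the $r+1$ group sums of $\varphi$ have a bounded joint density. The vector consisting of $s'$ and the $r$ sums $\sum_iu_i^l\varphi(\xi_i)$ is an invertible affine image of these group sums. Each $W^l$ differs from the corresponding sum by a function of $s'$ and $\omega$. Thus $(s',W^1,\dots,W^r)$ has a bounded conditional density, and $s'$ ranges over a set of bounded diameter.

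Suppose that the integrand in (22) is nonzero for some values of the selected covariates. Then $s'/n$ is near $\mathbb E\varphi$, where $t$ is Lipschitz. As the selected covariates vary over the ball, $\log\bar R$ and each $W^l$ change by at most a constant. This has two consequences. First, the conditional expectation in (22) is at most $C(n^{(D+1)/2}/\Lambda)^r$. Second, the event

$$\mathcal E=\big\{|u^l|=k-|a^l|\text{ and }\|W^l\|\le C_1\text{ for all }l\big\}$$

occurs for all values of the selected covariates. Neither $C$ nor $C_1$ depends on $m$ or $\omega$, once $n$ is large. Consequently, (22) is at most

$$C\,n^{r(D+1)/2}\,\mathbb P(\mathcal T\cap\mathcal E)\prod_l\pi_\omega(a^l). \tag{23}$$

Lemma 7.1(i) and conditional independence give $\mathbb P(\mathcal E)\le Cn^{-r(D+1)/2}$. Spanning tuples therefore contribute at most $C\prod_l\pi_\omega(a^l)$.

**Case 2: separated tuples that are not spanning.** Let the frequent patterns have affine dimension $\ell<r$. Choose $\ell$ coordinates that parametrize their affine hull. The corresponding subtuple is spanning. On frequent patterns, every other coordinate is an affine function of the chosen ones.

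On $\mathcal G$, all but $2^rm_0+\delta n/4\le\delta n/2$ visible individuals have frequent patterns. Each remaining $u^l$ thus agrees with some Boolean function of the subtuple, except on at most $\delta n/2$ individuals. There are at most $2^{2^r}$ such functions. By property (a) of Step 3, each function permits at most one hit $(u^l,a^l)$. The subtuple therefore has a bounded number of completions.

Call the subtuple *rich* if each of its $2^\ell$ patterns is carried by at least $2^rm_0$ individuals in the ball. We claim that it is not rich. Otherwise, each of its patterns would extend to a frequent pattern. The affine function giving a remaining coordinate would then be $\{0,1\}$-valued on the whole cube $\{0,1\}^\ell$. Such a function is a constant, a coordinate, or one minus a coordinate. Some $u^l$ would thus lie within distance $\delta n/2$ of $0$, $\mathbf 1$, $u^j$ or $\mathbf 1-u^j$, with $j\ne l$.

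Separation excludes $u^j$. The other three are excluded because all weights equal $pn+O(1)$ and $\delta<\min\{p,1-2p\}/2$. The same argument rules out $\ell=0$.

Under the joint law of Case 1, a subtuple fails to be rich with probability at most $C\exp(-cn)$. Apply (23) to subtuples of length $\ell$, with $\mathcal T$ the event "spanning but not rich". Their expected number is at most a polynomial in $n$ times $\exp(-cn)$. Multiplying by the bounded number of completions, and summing over the choices of coordinates, shows that Case 2 contributes $o(1)$. ∎
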